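# Tuned hybrid quadratic inference for networked data: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper revisits the asymptotic normality of the hybrid quadratic inference estimator of Zhou & Song (2016), whose shrinkage coefficient minimizes an estimated total variance. We give a short proof based on the fact that every hybrid score is a convex combination of two fixed scores. We use the original regularity conditions and minimize either near the true parameter or, under the usual continuity and domination assumptions, over the whole parameter space. The stated normal limit holds if the optimal coefficient is unique. It also holds if the sample and population criteria have the same finite number of minimizers and the sample minimizers stay apart. A restriction on ties is unavoidable: a three-node network shows that the theorem is false as printed, and remains false if only the numbers of minimizers are assumed equal.

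*Some key words*: Continuous updating; Generalized method of moments; Godambe information; Quadratic inference function; Shrinkage.

## 1. INTRODUCTION

Responses recorded at the nodes of a network are usually correlated, and a regression analysis gains precision by exploiting this. Knowledge of the dependence may come from a prior adjacency matrix or from the covariance of the responses. Building on Qu et al. (2000), Zhou & Song (2016) mixed the two in one extended score and chose the mixing coefficient to minimize the trace of the inverse estimated Godambe information. Their Theorem 1 asserts that the resulting estimator has the same normal limit as the estimator at the best fixed coefficient.

Their argument, the only one we know for this theorem, has three stages. The limit theory at a fixed coefficient is taken from Hansen (1982). The tuning criterion is then differentiated in the coefficient, the derivative is bounded by a trace inequality of Wang et al. (1986), and uniform convergence is deduced from stochastic equicontinuity (Newey, 1991). The passage from a fixed to an estimated coefficient is left to standard arguments.

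We replace these stages by one expansion. The score is affine in the coefficient, so bounds at the two ends of the unit interval hold throughout it, and the argument for one coefficient treats all coefficients at once. Nothing is differentiated in the coefficient, no equicontinuity of the criterion has to be verified, and no limit theorem for the generalized method of moments is quoted. We use only laws of large numbers and the central limit theorem.

Several ingredients are classical. Selecting an estimator by its estimated variance goes back at least to Jaeckel (1971). Obtaining a rate and then comparing the estimator with the minimizer of a quadratic is the method of Pakes & Pollard (1989); see Pilla & Loader (2005) for quadratic inference functions. Newey & Smith (2004) bound the mean score through the objective function, and the control of sample moments through the largest observation is familiar from Owen (1990).

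The expansion also shows where the original statement needs repair. Chaudhuri (2026) points out, for generalized least squares, that choosing among equally precise estimators can distort the limit because the choice is correlated with the estimators. Dæhlen et al. (2026) discuss flat tuning criteria for mixtures of estimating functions. We exhibit the first phenomenon within the model of Zhou & Song (2016), so their theorem cannot be proved exactly as printed. Our positive results do not depend on this example.

## 2. FRAMEWORK

### 2·1. *Estimating functions*

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be independent and identically distributed, where $y_i$ holds the responses at $m$ nodes. Its conditional mean $\mu_i$ has entries $\mu(x_{ij}^{\mathrm T}\beta)$, and the true parameter is $\beta_0\in\mathbb R^p$. A dot denotes differentiation in $\beta$. Let $A_i$ be the diagonal matrix of marginal variances, $\Pi$ a prior adjacency matrix and $V$ the common covariance matrix. For $\gamma\in[0,1]$ the hybrid score is

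$$
g_i(\beta\mid\gamma)=\begin{pmatrix}\dot\mu_i^{\mathrm T}A_i^{-1}(y_i-\mu_i)\\ \dot\mu_i^{\mathrm T}\{\gamma A_i^{-1/2}\Pi A_i^{-1/2}+(1-\gamma)V\}(y_i-\mu_i)\end{pmatrix}.
$$

The only feature of this formula used in § 3 is

$$
g_i(\beta\mid\gamma)=(1-\gamma)g_i(\beta\mid0)+\gamma g_i(\beta\mid1). \tag{1}
$$

Put $\bar g_n=n^{-1}\sum_i g_i$ and $\bar\Gamma_n=n^{-1}\sum_i g_ig_i^{\mathrm T}$. The estimator $\hat\beta(\gamma)$ is any minimizer over $\beta\in\mathcal K$ of

$$
Q_n(\beta\mid\gamma)=n\,\bar g_n^{\mathrm T}(\beta\mid\gamma)\,\bar\Gamma_n^{-1}(\beta\mid\gamma)\,\bar g_n(\beta\mid\gamma),
$$

with the Moore–Penrose inverse if $\bar\Gamma_n$ is singular.

The original Conditions A1–A6, restated in the Appendix, impose continuity only near $\beta_0$, so the set $\mathcal K$ must be specified. Throughout, $\mathcal K$ is a compact neighbourhood of $\beta_0$ in the parameter space such that, for $\gamma=0,1$, the score is continuous on $\mathcal K$ and $E\sup_{\mathcal K}\|g_i\|<\infty$. Every small closed ball about $\beta_0$ qualifies, by Conditions A2–A4. When $\mathcal K$ is the whole parameter space, these are the usual hypotheses of the consistency theory on which Zhou & Song (2016) rely (Hansen, 1982; Newey & McFadden, 1994, Theorem 2.6).

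### 2·2. *The tuning criterion*

Write $G(\gamma)=E\{\dot g_i(\beta_0\mid\gamma)\}$ and $\Gamma(\gamma)=\operatorname{cov}\{g_i(\beta_0\mid\gamma)\}$. The Godambe information is $J(\gamma)=G^{\mathrm T}\Gamma^{-1}G$, and its estimate $\hat J(\gamma)$ is $\dot{\bar g}_n^{\mathrm T}\bar\Gamma_n^{-1}\dot{\bar g}_n$ evaluated at $\hat\beta(\gamma)$. Let $S_0$ and $S$ be the sets of minimizers on $[0,1]$ of

$$
\eta_0(\gamma)=\operatorname{tr}\{J^{-1}(\gamma)\},\qquad \hat\eta(\gamma)=\operatorname{tr}\{\hat J^{-1}(\gamma)\},
$$

and put $\gamma_0^*=\sup S_0$ and $\hat\gamma^*=\sup S$. As in the original definition, the sample minimizers are taken to exist. Theorem 1 of Zhou & Song (2016) asserts that, under Conditions A1–A6,

$$
n^{1/2}\{\hat\beta(\hat\gamma^*)-\beta_0\}\to N\{0,J^{-1}(\gamma_0^*)\} \tag{2}
$$

in distribution. The lemma on which it rests assumes also that $|S|=|S_0|<\infty$.

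## 3. MAIN RESULTS

### 3·1. *Asymptotic properties*

Define

$$
Z_n(\gamma)=n^{1/2}\bar g_n(\beta_0\mid\gamma),\qquad U_n(\gamma)=-J^{-1}(\gamma)G^{\mathrm T}(\gamma)\Gamma^{-1}(\gamma)Z_n(\gamma).
$$

The following lemma requires no assumption on $S$ or $S_0$.

**LEMMA 1.** *Under Conditions* A1–A6, *with $\mathcal K$ as in* § 2·1,

$$
\sup_{\gamma\in[0,1]}\big\|n^{1/2}\{\hat\beta(\gamma)-\beta_0\}-U_n(\gamma)\big\|\to0,\qquad \sup_{\gamma\in[0,1]}\|\hat J(\gamma)-J(\gamma)\|\to0
$$

*in probability as $n\to\infty$.*

All proofs are in the Appendix.

### 3·2. *Choice of the shrinkage coefficient*

The second limit in Lemma 1 locates $\hat\gamma^*$, and the first allows it to be substituted for $\gamma$.

**THEOREM 1.** *Assume Conditions* A1–A6, *with $\mathcal K$ as in* § 2·1. *Then* (2) *holds whenever $\hat\gamma^*\to\gamma_0^*$ in probability. This convergence, and hence* (2), *holds in each of the following cases:*

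(a) *$|S_0|=1$;*

(b) *$|S|=|S_0|<\infty$ with probability tending to one, and the least distance $\Delta_n$ between distinct points of $S$ satisfies $1/\Delta_n=O_p(1)$.*

Case (a) needs no assumption on $|S|$. Case (b) is the original counting hypothesis, with the added requirement that the points being counted do not merge. Without that requirement, several points of $S$ can approach one point of $S_0$ while another point of $S_0$ is missed. The last step of the original lemma's proof overlooks this possibility.

The theorem and its proof are unchanged if $[0,1]$ is replaced by a fixed finite grid, as is done in practice. The requirement on $\Delta_n$ is then automatic.

## 4. EXAMPLE: A THREE-NODE NETWORK

We now show that the restrictions on ties cannot be deleted. Take $m=3$, $p=1$, $x_i=(1,0,0)^{\mathrm T}$, $A_i=I$ and $\beta_0=0$, let $\mathcal K=[-1,1]$ be the parameter space, and set

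$$
\Pi=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad V=\begin{pmatrix}1&-1/2&-1/4\\-1/2&1&5/16\\-1/4&5/16&1\end{pmatrix}.
$$

The prior network is a chain, and $V$ is positive definite by diagonal dominance.

**PROPOSITION 1.** *There is a finitely supported distribution for $y_i$, with mean zero and covariance $V$, such that the following hold.*

(a) *With the identity link, Conditions* A1–A6 *hold, $\mathcal K$ satisfies* § 2·1, *$S_0=\{0,1\}$, and $n^{1/2}\hat\beta(\hat\gamma^*)$ has a limiting distribution with nonzero mean.*

(b) *For some increasing, twice continuously differentiable link, all of* (a) *remains true and, almost surely, $|S|=|S_0|=2$ for all large $n$.*

Thus (2) follows neither from Conditions A1–A6 alone nor from these conditions together with the counting hypothesis.

## 5. DISCUSSION

Conditions A1–A6 treat $V$ as a fixed matrix, but a consistent preliminary estimate $\hat V$ can be accommodated. Suppose that the conditions, including those on $\mathcal K$, hold for every matrix in a small cube about $V$. The corresponding scores are convex combinations of finitely many fixed scores, so the proof of Lemma 1 applies uniformly over the cube. By continuity, Lemma 1 and Theorem 1 then hold for the estimator computed with $\hat V$.

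Lemma 1 also shows that the estimator is root-$n$ consistent however the coefficient is selected. Ties therefore leave the rate intact, although they can invalidate the normal approximation. The link in Proposition 1(b) is contrived, and we do not know whether the counting hypothesis alone suffices for analytic links.

## APPENDIX

The conditions of Zhou & Song (2016) are as follows, for each $\gamma\in[0,1]$.

*Condition* A1. The parameter space is compact and has $\beta_0$ as an interior point.

*Condition* A2. The score has a continuous derivative in $\beta$ on a neighbourhood $\mathcal N$ of $\beta_0$.

*Condition* A3. The mean $E\{g_i(\beta\mid\gamma)\}$ vanishes at $\beta_0$ and nowhere else, and $E\|g_i(\beta_0\mid\gamma)\|^2<\infty$.

*Condition* A4. The variable $\sup_{\mathcal N}\|\dot g_i(\beta\mid\gamma)\|$ is integrable.

*Condition* A5. The vector $Z_n(\gamma)$ converges in distribution to $N\{0,\Gamma(\gamma)\}$.

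*Condition* A6. The matrix $J(\gamma)$ is nonsingular, as is $\Gamma(\gamma)$, whose inverse defines it.

We use two standard facts about independent and identically distributed variables. The first is the uniform law of large numbers (Newey & McFadden, 1994, Lemma 2.4): if $f_i(\beta)$ is continuous on a compact set and $E\sup\|f_i\|<\infty$, then $Ef_i$ is continuous and $\sup\|n^{-1}\sum_if_i-Ef_i\|\to0$ in probability. The second is that, for integrable $M_i\ge0$,

$$
n^{-2}\sum_iM_i^2\le\Big(n^{-1}\max_iM_i\Big)\Big(n^{-1}\sum_iM_i\Big)=o_p(1), \tag{3}
$$

because $\operatorname{pr}(\max_iM_i>\epsilon n)\le n\operatorname{pr}(M_1>\epsilon n)\to0$.

### *Proof of Lemma* 1

We suppress $\gamma$. Every $O_p$ and $o_p$ term is uniform in $\gamma$, in outer probability if necessary. Shrink $\mathcal N$ to a closed ball about $\beta_0$ in $\mathcal K$ that serves for both $\gamma=0$ and $\gamma=1$. By (1), one integrable variable $M_i$ bounds $\sup_{\mathcal K}\|g_i\|$ and $\sup_{\mathcal N}\|\dot g_i\|$ for all $\gamma$. Also by (1), the relations

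$$
Z_n=O_p(1),\qquad \sup_{\mathcal K}\|\bar g_n-Eg_i\|=o_p(1),\qquad \sup_{\mathcal N}\|\dot{\bar g}_n-E\dot g_i\|=o_p(1) \tag{4}
$$

hold uniformly because they hold at $\gamma=0,1$. Likewise $\bar\Gamma_n(\beta_0)=\Gamma+o_p(1)$, since the left side is a quadratic in $\gamma$ whose coefficients are sample means. The matrices $\Gamma$, $J$ and $G^{\mathrm T}G$ are continuous and positive definite on $[0,1]$, so their eigenvalues are bounded away from zero and infinity.

*Consistency.* We have $Q_n(\hat\beta)\le Q_n(\beta_0)=O_p(1)$. The vector $\bar g_n$ lies in the column space of $\bar\Gamma_n$, whose eigenvalues are at most its trace. Hence

$$
n\|\bar g_n(\hat\beta)\|^2\le Q_n(\hat\beta)\operatorname{tr}\bar\Gamma_n(\hat\beta)=O_p(1)\,n^{-1}\sum_i\|g_i(\hat\beta)\|^2. \tag{5}
$$

By (3) the right side is $o_p(n)$, so by (4) the function $Eg_i$, evaluated at $\hat\beta$, is $o_p(1)$. This function is continuous on the compact set $\mathcal K\times[0,1]$ and vanishes only where $\beta=\beta_0$. Therefore $\hat\beta=\beta_0+o_p(1)$.

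*Rate.* Let $b=\beta_0+o_p(1)$, possibly depending on $\gamma$, and put $u=n^{1/2}(b-\beta_0)$. By (4), $\dot{\bar g}_n=G+o_p(1)$ uniformly on the segment from $\beta_0$ to $b$. Integrating along this segment and using (3),

$$
n^{1/2}\bar g_n(b)=Z_n+Gu+o_p(1)\|u\|, \tag{6}
$$

$$
n^{-1}\sum_i\|g_i(b)-g_i(\beta_0)\|^2\le\|u\|^2n^{-2}\sum_iM_i^2=o_p(1)\|u\|^2. \tag{7}
$$

Let $\hat u=n^{1/2}(\hat\beta-\beta_0)$. Take square roots in (5), and apply (6) on the left and (7) on the right. The triangle inequality gives $\|G\hat u\|\le O_p(1)+o_p(1)\|\hat u\|$, so $\hat u=O_p(1)$.

*Expansion.* Whenever $u=O_p(1)$, (7) and the Cauchy–Schwarz inequality give $\bar\Gamma_n(b)=\Gamma+o_p(1)$. Taking $b=\hat\beta$ proves that $\hat J=J+o_p(1)$. Moreover, by (6) and completion of the square,

$$
Q_n(b)=(Z_n+Gu)^{\mathrm T}\Gamma^{-1}(Z_n+Gu)+o_p(1)=(u-U_n)^{\mathrm T}J(u-U_n)+R_n+o_p(1),
$$

where $R_n$ does not involve $u$. Since $U_n=O_p(1)$, the point $\beta_0+n^{-1/2}U_n$ lies in $\mathcal K$ for all $\gamma$ with probability tending to one. On that event,

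$$
0\ge Q_n(\hat\beta)-Q_n(\beta_0+n^{-1/2}U_n)=(\hat u-U_n)^{\mathrm T}J(\hat u-U_n)+o_p(1).
$$

Hence $\hat u=U_n+o_p(1)$. ∎

### *Proof of Theorem* 1

By (1), $U_n(\gamma)$ is a continuous nonrandom matrix function of $\gamma$ applied to the $O_p(1)$ vector that stacks $Z_n(0)$ and $Z_n(1)$. If $\hat\gamma^*\to\gamma_0^*$ in probability, Lemma 1 therefore gives

$$
n^{1/2}\{\hat\beta(\hat\gamma^*)-\beta_0\}=U_n(\hat\gamma^*)+o_p(1)=U_n(\gamma_0^*)+o_p(1),
$$

and (2) follows from Condition A5.

Lemma 1 also gives $e_n=\sup_\gamma|\hat\eta-\eta_0|=o_p(1)$, and each $\gamma\in S$ satisfies $\eta_0(\gamma)\le\min\eta_0+2e_n$. As $\eta_0$ is continuous on a compact set, $d_n=\sup_{\gamma\in S}\operatorname{dist}(\gamma,S_0)=o_p(1)$. In case (a), $|\hat\gamma^*-\gamma_0^*|\le d_n$. In case (b), with probability tending to one, $2d_n<\Delta_n$ and $|S|=|S_0|$. Sending each point of $S$ to a nearest point of $S_0$ is then injective, hence bijective, and again $|\hat\gamma^*-\gamma_0^*|\le d_n$. ∎

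### *Proof of Proposition* 1

*Reduction to least squares.* Let the link solve $\mu'=w(\mu)$ with $\mu(0)=0$, where $w$ is continuously differentiable, $w(0)=1$ and $|w-1|\le1/4$. The identity link corresponds to $w\equiv1$. Write $(y_1,y_2,y_3)$ for one response vector, and put

$$
\theta=\mu(\beta),\qquad z_\gamma=\gamma y_2-(1-\gamma)(2y_2+y_3)/4,\qquad k=(y_1-\theta,\ z_\gamma)^{\mathrm T}.
$$

Subtracting $1-\gamma$ times the first component of the score from the second turns it into $w(\theta)k$. This leaves $J$ unchanged, and also $Q_n$ and $\hat J$ when $\bar\Gamma_n$ is nonsingular. We have $Ek=(-\theta,0)^{\mathrm T}$ and $\operatorname{cov}(k)$ is nonsingular, so Conditions A1–A6 and the requirements on $\mathcal K$ hold for bounded responses. Since $\operatorname{cov}(y_1,z_\gamma)=(5-13\gamma)/16$ and $\operatorname{var}(z_\gamma)=\{(5-13\gamma)^2+6\gamma(1-\gamma)\}/64$,

$$
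\eta_0(\gamma)=1-\frac{\operatorname{cov}(y_1,z_\gamma)^2}{\operatorname{var}(z_\gamma)}=\frac34+\frac{3\gamma(1-\gamma)}{2(5-13\gamma)^2+12\gamma(1-\gamma)}.
$$

Thus $S_0=\{0,1\}$ and $\eta_0'(0)>0>\eta_0'(1)$.

Let $t(\gamma)$, $\rho(\gamma)$ and $s(\gamma)$ be the intercept, slope and mean squared residual in the sample regression of $y_1$ on $z_\gamma$. Put $a=1/s$ and $c=(\bar z_\gamma)^2/\overline{z_\gamma^2}$, where bars denote sample means.

The sample covariance $\Sigma$ of $k$, with divisor $n$, is free of $\theta$. With $q=\bar k^{\mathrm T}\Sigma^{-1}\bar k$ and $H=(\Sigma+\bar k\bar k^{\mathrm T})^{-1}$, we have $H\bar k=\Sigma^{-1}\bar k/(1+q)$ and $Q_n=nq/(1+q)$. The minimum is at $\theta=t(\gamma)$. At that point, with $e=(1,0)^{\mathrm T}$, we have $e^{\mathrm T}H\bar k=0$, $e^{\mathrm T}He=a$ and $\bar k^{\mathrm T}H\bar k=c$. The derivative of $w\bar k$ in $\beta$ is $w(w'\bar k-we)$. Hence, if $\Sigma$ is nonsingular and $|t(\gamma)|\le1/4$,

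$$
\mu\{\hat\beta(\gamma)\}=t(\gamma),\qquad \hat J(\gamma)=w\{t(\gamma)\}^2a(\gamma)+w'\{t(\gamma)\}^2c(\gamma). \tag{8}
$$

*The distribution.* The population residuals at $\gamma=0,1$ are $r_0=y_1-4z_0/5$ and $r_1=y_1+z_1/2$. Let $\tau=E\{(r_1-r_0)(r_0^2-r_1^2)\}$, the mean of a nonzero cubic form.

Start from the uniform distribution on the 64 points $(V/5)^{1/2}\{\pm1,\pm3\}^3$, which has mean zero and covariance $V$. The monomials of degree at most three are linearly independent on these points, and remain so under small perturbations. We can therefore move the atoms slightly so that their 192 coordinates are algebraically independent over the rationals, and then adjust the probabilities slightly so that the mean is zero, the covariance is $V$ and $\tau\ne0$.

Call a sample of size $n$ regular if it contains all 64 atoms, $\max_\gamma|t(\gamma)|\le n^{-1/3}$, $a'(0)<0<a'(1)$, and every maximizer of $a$ lies in $\{0,1\}$. Almost surely, the sample is regular for all large $n$. Indeed, $\bar y=o(n^{-1/3})$ by the law of the iterated logarithm, while $s$ and $s'$ are smooth functions of $\gamma$ and the sample moments, and so converge uniformly to $\eta_0$ and $\eta_0'$. Formula (8) applies to every regular sample.

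*Part* (a). With $w\equiv1$ and a regular sample, $\hat\gamma^*$ is the indicator $j_n$ of $s(0)\ge s(1)$. For $j=0,1$, least squares gives $t(j)=\bar r_j+O_p(n^{-1})$ and $s(j)=\overline{r_j^2}+O_p(n^{-1})$. Also $Er_0^2=Er_1^2$. Let $(W_0,W_1,D)$ be centred normal with the covariance of $(r_0,r_1,r_0^2-r_1^2)$. Then $\operatorname{cov}(W_1-W_0,D)=\tau$, so $\operatorname{var}(D)>0$, and

$$
n^{1/2}\hat\beta(\hat\gamma^*)\to W_0+(W_1-W_0)1(D>0)
$$

in distribution. The mean of the limit is $\tau\{2\pi\operatorname{var}(D)\}^{-1/2}\ne0$.

*Part* (b). We give $w$ one small bump for each regular empirical distribution, so as to create a second maximizer of $\hat J$ beside the first. Let $\mathcal P$ be the countable set of these distributions, and indicate dependence on $P\in\mathcal P$ by a subscript.

First, for $j,j'\in\{0,1\}$ and $(P,j)\ne(P',j')$, none of

$$
t_P(j),\qquad \bar z_{j,P},\qquad s_P(0)-s_P(1),\qquad t_P'(j),\qquad t_P(j)-t_{P'}(j')
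$$

is zero. Each is a rational function, with rational coefficients, of the values of $(y_1,z_0,z_1)$ at the atoms. By algebraic independence it suffices to show that none vanishes identically when these values are free variables.

This is clear for the first two, and follows for the third on taking $y_1=z_0$. Adding one to $z_{1-j}$ changes the fourth by $\pm\rho_P(j)$. Adding one to $z_j$ changes the fifth by $-\rho_P(j)$ if $j'\ne j$, and by $\rho_{P'}(j)-\rho_P(j)$ if $j'=j$. Finally, the rational function $\rho_P(j)$ is nonzero and determines $P$: when $z_j$ and $y_1$ are the indicators of distinct atoms $h$ and $l$, it equals $-P_l/(1-P_h)$, where $P_h$ is the mass at $h$.

It follows that $a_P$ has a unique maximizer $j_P$, and that the numbers $\theta_P=t_P(j_P)$ are distinct and nonzero. For each $\epsilon>0$, regularity allows only finitely many $P$ with $\max|t_P|\ge\epsilon$. We may thus choose disjoint closed intervals $I_P$, centred at $\theta_P$ and of positive length at most $|\theta_P|$.

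Only finitely many paths $t_{P'}$ meet $I_P$. For $P'\ne P$, the compact set $\{\gamma:t_{P'}(\gamma)\in I_P\}$ excludes $j_{P'}$. By (8) there is therefore $\epsilon_P\in(0,|\theta_P|)$ such that the bound

$$
|w-1|+|w'|\le\epsilon_P\quad\text{on }I_P \tag{9}
$$

ensures $\hat J_{P'}(\gamma)<\max a_{P'}$ whenever $P'\ne P$ and $t_{P'}(\gamma)\in I_P$. Put $w=1$ outside the intervals.

Next fix a smooth $\varphi$, supported in $(1,2)$, such that $\varphi'(u)^2-u$ has maximum zero on $[1,2]$, attained at a single point $u_0$ with negative second derivative. For example, take $\varphi'(u)=u^{1/2}\psi(u)$, where $\psi$ has one narrow nondegenerate peak of height one and a shallow trough that makes $\int\varphi'=0$.

Fix $P$. On a one-sided neighbourhood $T$ of $j_P$, of length at most $|\theta_P|$, the map $t_P$ has a smooth inverse. For small $\delta>0$, parametrize $T$ by $t_P(\gamma)=\theta_P+\sigma\delta u$, where $u\ge0$ and $\sigma$ is the appropriate sign. Let $\kappa=|a_P'(j_P)/t_P'(j_P)|>0$. For $\lambda\in[1/2,2]$, define $w$ on $I_P$ by

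$$
w(\theta_P+\sigma\delta u)=1+\delta^{3/2}\{\lambda\kappa/c_P(j_P)\}^{1/2}\varphi(u).
$$

Then $|w-1|+|w'|=O(\delta^{1/2})$. For small $\delta$, the bump lies in the interior of $I_P$, (9) holds, and $\hat J_P(\gamma)<\max a_P$ for those $\gamma\notin T$ with $t_P(\gamma)\in I_P$. On $T$, (8) shows that as $\delta\to0$,

$$
F(u)=\delta^{-1}(\hat J_P-\max a_P)\to\kappa\{\lambda\varphi'(u)^2-u\},
$$

together with two derivatives in $u$, uniformly in $u\in[1,2]$ and $\lambda$. The maximum of the limit has the sign of $\lambda-1$. By the intermediate value theorem, there is a choice $\lambda=\lambda_\delta\to1$ for which $\max_{[1,2]}F=0$. The maximizers then tend to $u_0$, near which $F$ is strictly concave, so for small $\delta$ there is exactly one. Fix such a $\delta$.

Doing this for every $P$ defines $w$. The bumps accumulate only at zero, and (9) makes $w$ continuously differentiable there, with $w(0)=1$ and $w'(0)=0$. Off the bumps, $\hat J_P=a_P$. For every regular sample, $S$ therefore consists of $j_n=j_P$ and exactly one other point, which lies within $n^{-1/3}$ of $j_n$.

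Finally, $U_n$ is the same for this link as for the identity link. As in the proof of Theorem 1, $n^{1/2}\hat\beta(\hat\gamma^*)=U_n(j_n)+o_p(1)$ for both links, so the limit is that found in part (a). ∎
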